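# Limits of False Discovery Rate Control over All Designs in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider Gaussian regression with $p$ predictors of unit length, a random fraction $p^{-\vartheta}$ of which have effects of size at most $\sqrt{2r\log p}$. Ji and Zhao proved a lower bound on the false non-discovery rate that holds for every design when the marginal false discovery rate is controlled. We study how much of it survives under control of the false discovery rate (FDR) itself. We first prove a finite-sample inequality: for every design and procedure, the weighted Hamming loss is exponentially unlikely to fall a fixed fraction below the orthogonal Bayes risk, once that risk is large. It follows that for $\vartheta<r<(\sqrt\vartheta+\sqrt{1-\vartheta})^2$ the bound holds under FDR control, and we find its exact constant. For equal effects and $r>(1+\sqrt{1-\vartheta})^2$ the bound fails under FDR control, because a one-factor design beats the orthogonal design by a power of $p$. For equal effects we find the optimal exponent exactly over designs with $o(\log p)$ factors and sparse residual correlation, and to within $5/4$ over all designs.

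## 1 Introduction

When predictors far outnumber observations, a basic task is to decide which of them matter. Consider the model
$$Y=X\beta+z,\qquad z\sim N(0,I_n),\tag{1.1}$$
where the columns $x_1,\dots,x_p$ of $X$ have unit length, and the hypotheses $H_j:\beta_j=0$. Put $\theta_j=\mathbb 1(\beta_j\ne0)$, and let $\delta_j=1$ if $H_j$ is rejected and $\delta_j=0$ otherwise. The numbers of discoveries, false discoveries and missed signals are
$$D=\sum_j\delta_j,\qquad V=\sum_j(1-\theta_j)\delta_j,\qquad M=\sum_j\theta_j(1-\delta_j).$$
With rare and weak signals one cannot ask for $V=M=0$, so one controls an error rate. The false discovery rate is $\mathrm{FDR}=E(\mathrm{FDP})$, where $\mathrm{FDP}=V/(D\vee1)$ (Benjamini and Hochberg, 1995). The marginal rates are $\mathrm{mFDR}=EV/ED$ and $\mathrm{mFNR}=EM/E(p-D)$ (Genovese and Wasserman, 2002).

Suppose that a fraction $p^{-\vartheta}$ of the coefficients are nonzero, with size at most $\sqrt{2r\log p}$, where $r>\vartheta$. Building on Ji and Jin (2012), Ji and Zhao (2014, Theorem 2.3) showed that $\mathrm{mFDR}\le\alpha<1$ implies
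$$\mathrm{mFNR}\ge p^{-\vartheta-\nu_0-o(1)},\qquad \nu_0=(\sqrt r-\sqrt\vartheta)^2,\tag{1.2}$$
for every $n$ and every $X$. This is the rate of the orthogonal design, so no choice of design improves on orthogonality.

Their proof bounds the expectation of a weighted Hamming loss, one coordinate at a time. It does not apply to the FDR. A procedure with FDR $\alpha$ may reject everything on an event of probability $\alpha$ that it chooses from the data. This makes its expected loss enormous, so a lower bound on that expectation says nothing. A correlated design might concentrate the missed signals on just such an event.

The lower bounds under FDR control that we know of rely on independent test statistics. Arias-Castro and Chen (2017) and Rabinovich et al. (2020) treat thresholding rules in the sequence model. Abraham et al. (2024) treat all rules in that model, and also bound weighted losses in probability. Heller and Rosset (2021) characterize the FDR-optimal rule for a given two-group model. Nie and Wu (2023) show, for independent statistics with fixed distributions, that the optimal FDR trade-off is the convex minorant of the mFDR trade-off.

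Under dependence, Li and Zhong (2017) work with the mFDR, and Ke et al. (2024) analyze particular procedures. In support recovery, Ndaoud and Tsybakov (2020) bound the expected Hamming loss for Gaussian designs. Scarlett and Cevher (2017) prove strong converses for i.i.d. designs, and name converses for arbitrary power-constrained designs as a direction for further work.

In this article the design is arbitrary. Two signal strengths govern the results:
$$r_1=(\sqrt\vartheta+\sqrt{1-\vartheta})^2,\qquad r_2=(1+\sqrt{1-\vartheta})^2 .$$
Below $r_1$, the bound (1.2) predicts a growing number of missed signals. The value $r_2$ is the boundary of selection consistency for the orthogonal design (Ji and Jin, 2012).

1. For every design, the lower bound of Ji and Zhao on the weighted Hamming loss holds with overwhelming probability, and with the same leading constant, whenever it is polynomially large.
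2. For $\vartheta<r<r_1$, the bound (1.2) therefore holds under FDR control for every design. We determine the smallest attainable $EM$ up to a factor $1+o(1)$.
3. For equal effects and $r>r_2$, the bound (1.2) is false under FDR control, even with $n\ll p$. Among factor designs we find the optimal exponent, which exceeds $\nu_0$ exactly when $r>r_2$.
4. For equal effects, the optimal exponent over all designs is $r-\sqrt{2\vartheta r}+O(1)$, compared with $\nu_0=r-2\sqrt{\vartheta r}+\vartheta$.

For arbitrary designs and $r\ge r_1$ we do not determine the exponent exactly.

Section 2 specifies the model and states the lower bounds. Section 3 gives the designs and the method that yield the upper bounds. Section 4 compares the exponents numerically, and Section 5 concludes. The proofs are in Section 6.

## 2 The Rare/Weak Model and Lower Bounds under FDR Control

We use the rare/weak model of Donoho and Jin (2004) in the form taken by Ji and Zhao. In (1.1), let
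$$\beta_j=\theta_j\mu_j,\qquad \theta_j\overset{iid}\sim\mathrm{Ber}(\pi_1),\qquad \mu_j\overset{iid}\sim h_1,\qquad \operatorname{supp}h_1\subset[-\tau,0)\cup(0,\tau],\tag{2.1}$$
with $\theta,\mu,z$ independent. The design is deterministic with unit columns, and $n$ is arbitrary. Except in Theorem 2.1, we let $p\to\infty$ with
$$\pi_1=p^{-\vartheta},\qquad \tau=\sqrt{2r\log p},\qquad 0<\vartheta<1,\qquad r>\vartheta .$$
Write $\pi_0=1-\pi_1$ and $s=p\pi_1$. The effects are *equal* if $h_1$ is the point mass at $\tau$.

Procedures may be randomized and may use all the parameters. For fixed $\alpha\in(0,1)$, a procedure has *level $\alpha$* if $\limsup\mathrm{FDR}\le\alpha$. Such a procedure has $\mathrm{mFNR}\asymp EM/p$, by (6.5) below, so we state results for $EM$. In these terms (1.2) reads $EM\ge sp^{-\nu_0-o(1)}$.

Consider the loss $L=\lambda V+M$. For the orthogonal design with equal effects, its Bayes risk is
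$$\mathcal R=p\,\psi(\tau),\qquad \psi(y)=\min_t\{\lambda\pi_0\bar\Phi(t)+\pi_1\Phi(t-y)\}.$$
Ji and Zhao proved that $EL\ge\mathcal R$ for every design. Our first theorem controls the lower tail of $L$.

**Theorem 2.1.** *Assume Model (2.1) with $p\ge2$, $0<\pi_1\le1/2$ and $\tau>0$. Let $0<\lambda\le1$ and $0<\eta<1$. For every design and every procedure,*
$$P\{L\le(1-\eta)\mathcal R\}\le2\exp\left\{-\frac{\eta^3\,\mathcal R}{200(1+\tau)^2\log(2p)}\right\}.$$

No sparsity, eigenvalue or incoherence condition is imposed on $X$. For fixed $\eta$, the exponent is optimal up to the factor $(1+\tau)^2\log(2p)$. Indeed, with $\lambda=1$, equal effects and an orthogonal design, the Bayes rule has $P(L=0)=(1-\mathcal R/p)^p\ge e^{-2\mathcal R}$.

The proof turns a procedure that succeeds with probability $e^{-d}$ into one that has small expected loss in a slightly easier problem, given advice with information content roughly proportional to $d$. Upgrading a converse in this way goes back to Ahlswede et al. (1976). We borrow the sequential coupling of Marton (1986), the conditioning on success of Tyagi and Watanabe (2020), and the use of reverse hypercontractivity by Liu et al. (2020). Bounding the value of advice by mutual information is in the spirit of Russo and Zou (2020).

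To apply the theorem, define
$$\kappa=\sqrt{r/\vartheta}-1,\qquad m_p=\kappa^{-1}(4\pi\vartheta\log p)^{-(\kappa+1)/2}\,p^{1-\vartheta-\nu_0},\qquad g(u)=\Big(\frac{1-u}{u}\Big)^\kappa,$$
$$g_*(\alpha)=\begin{cases}g(\alpha),&\alpha\le\kappa,\\ g(\kappa)\,(1-\alpha)/(1-\kappa),&\alpha>\kappa.\end{cases}$$

**Theorem 2.2.** *Assume Model (2.1) with $\vartheta<r<r_1$.*

*(a) For fixed $u,\eta\in(0,1)$ there is $c>0$ such that, for all large $p$, every design and every procedure satisfy*
$$P\{\mathrm{FDP}\le u,\ M\le(1-\eta)g(u)m_p\}\le\exp(-p^c).$$

*(b) For every sequence of designs and every procedure of level $\alpha$,*
$$EM\ge(1-o(1))\,g_*(\alpha)\,m_p.$$

Theorem 3.1 shows that the constant in (b) is attained. The function $g_*$ is the convex minorant of $g$, which is the effect found by Nie and Wu for independent statistics. Here $m_p\to\infty$ if $r<r_1$, and $m_p\to0$ otherwise. So Theorem 2.2 covers the whole range in which missing a signal is unavoidable.

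For $r\ge r_1$ the question becomes how unlikely a miss can be made. The next bound holds for all signal strengths.

**Theorem 2.3.** *Assume Model (2.1). For every sequence of designs and every procedure of level $\alpha$,*
$$EM\ge s\,p^{-\nu_2-o(1)},\qquad \nu_2=r+2\vartheta-\sqrt{\vartheta(2r+3\vartheta)}.$$

More can be said if many columns share a common correlation. For $\rho\in[0,1]$, put $y=\sqrt{(1-\rho)r}$ and
$$\nu(\rho)=\begin{cases}(y-\sqrt\vartheta)_+^2,&y^2\le r_2,\\ (y-\sqrt\vartheta)^2+\min\{\rho r,\ (y-\sqrt{1-\vartheta})^2-1\},&y^2>r_2.\end{cases}\tag{2.2}$$

**Theorem 2.4.** *Assume Model (2.1) with equal effects. Suppose that $X$ contains $p^{1-o(1)}$ columns whose pairwise inner products are $\rho+o(1)$, uniformly. Then every procedure of level $\alpha$ satisfies*
$$EM\ge s\,p^{-\nu(\rho)-o(1)}.$$

Since $\nu(0)=\nu_0$, the bound (1.2) holds under FDR control at every $r$ for equal effects and nearly orthogonal designs. But $\nu(\rho)$ need not be largest at $\rho=0$.

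## 3 The Count-Check Method and Upper Bound

Fix $\varphi\in(1-\vartheta,1)$ and let $n=\lceil p^\varphi\rceil$, which is the sample size used by Ji and Zhao. Choose $w_1,\dots,w_p\in\{\pm(n-1)^{-1/2}\}^{n-1}$ with
$$\max_{j\ne k}|w_j^Tw_k|\le4\sqrt{\frac{\log p}{n}},\qquad \max_j\Big|\sum_{k\ne j}w_j^Tw_k\Big|\le4\sqrt{\frac{p\log p}{n}}.\tag{3.1}$$
By Hoeffding's inequality, random signs satisfy (3.1) with probability tending to one. For $\rho\in[0,1)$, let $X^{(\rho)}$ have columns $x_j=(\sqrt\rho,\sqrt{1-\rho}\,w_j)$. Split the response as $Y=(Y_1,Y')$ and put $T_j=w_j^TY'$.

With equal effects, $Y_1=\tau\sqrt\rho\sum_j\theta_j+z_1$ measures the number of signals. For $\rho>0$, $y^2>r_2$ and a small $\eta>0$, the *count-check method* has three steps.

1. Form the list $\mathcal L=\{j:T_j>(\sqrt\vartheta+\eta)\sqrt{2\log p}\}$.
2. Form the core $\mathcal C=\{j:T_j>(y-\sqrt{1-\vartheta}-\eta)\sqrt{2\log p}\}$.
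3. If $Y_1\le\tau\sqrt\rho\,|\mathcal C|+\eta\sqrt{2\log p}$, reject the hypotheses in $\mathcal L$. Otherwise reject all hypotheses.

A signal outside the list leaves the core one short, and Step 3 detects this. The signal is missed only if $z_1$ is very negative or a null enters the core. These two events give the two terms of the minimum in (2.2). Rejecting everything plays the role of an erasure in the decoding rules of Forney (1968).

**Theorem 3.1.** *Assume Model (2.1) with equal effects.*

*(a) For the design $X^{(0)}$ there is a procedure of level $\alpha$ with $EM\le(1+o(1))g_*(\alpha)m_p$.*

*(b) For each $\rho\in[0,1)$ and the design $X^{(\rho)}$, there is a procedure with $\mathrm{FDR}\to0$ and $EM\le sp^{-\nu(\rho)+o(1)}$.*

We now optimize over the design.

**Definition 3.1.** A sequence of designs is a *factor design* if $x_j=f_j+\tilde x_j$, where $f_j$ is the projection of $x_j$ on a common subspace of dimension $o(\log p)$, and for every $\eta>0$,
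$$\max_j\#\{k:|\tilde x_j^T\tilde x_k|>\eta\}\le p^{o(1)}.$$

This class contains $X^{(\rho)}$. It also contains the sparsely correlated designs of Ji and Zhao, with columns normalized, which need no factors. The *optimal exponent* of a class is the supremum of those $\nu$ for which some design sequence in the class and some procedure of level $\alpha$ achieve $EM\le sp^{-\nu+o(1)}$.

**Theorem 3.2.** *Assume Model (2.1) with equal effects.*

*(a) The optimal exponent over factor designs is*
$$\nu_1=\begin{cases}\nu_0,&r\le r_2,\\ r+\vartheta-\sqrt\vartheta\,\big(\sqrt{1-\vartheta}+\sqrt{2r+1+\vartheta}\big),&r>r_2,\end{cases}$$
*and $\nu_1>\nu_0$ for every $r>r_2$.*

*(b) The optimal exponent over all designs equals $\nu_0$ if $r<r_1$. For every $r>\vartheta$ it lies in $[\nu_1,\nu_2]$, and $\nu_2-\nu_1<5/4$.*

For $r>r_2$, then, a correlated design with $n\ll p$ and vanishing FDR beats every level-$\alpha$ procedure on the orthogonal design by a power of $p$. There is no conflict with (1.2). The rare event on which everything is rejected has no asymptotic effect on the FDR, but it destroys control of the mFDR.

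## 4 Numerical Illustration

Table 1 evaluates the formulas above for $\vartheta=1/2$, where $r_1=2$ and $r_2\approx2.914$. It is not a simulation.

**Table 1.** Optimal exponents for equal effects and $\vartheta=1/2$.

| $r$ | 1.5 | 2.5 | 4 | 9 | 25 |
|---|---|---|---|---|---|
| mFDR control ($\nu_0$) | 0.268 | 0.764 | 1.672 | 5.257 | 18.429 |
| FDR control, factor designs ($\nu_1$) | 0.268 | 0.764 | 1.821 | 5.878 | 19.926 |
| Best correlation $\rho$ | 0 | 0 | 0.103 | 0.271 | 0.379 |
| FDR control, bound for all designs | 0.268 | 1.697 | 2.821 | 6.878 | 20.926 |

The gain over $\nu_0$ grows like $(2-\sqrt2)\sqrt{\vartheta r}$, while the gap between the second and last rows stays bounded.

## 5 Conclusion

Whenever the bound of Ji and Zhao predicts a growing number of missed signals, it holds under FDR control for every design, and Theorem 2.2 gives its sharp form. Above the boundary of selection consistency, with equal effects, the FDR and the mFDR have different optimal rates. The orthogonal design is then no longer the best one.

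The count-check method needs equal effects of known size. It shows what the FDR criterion permits and is not proposed for data analysis. The exact exponent over all designs for $r\ge r_1$ remains open. In particular, we do not know whether a design outside Definition 3.1 can beat $\nu_0$ for $r_1\le r\le r_2$.

## 6 Appendix

Write $a=\sqrt\vartheta$, $b=\sqrt{1-\vartheta}$, $\ell=\sqrt{2\log p}$ and $S=\{j:\theta_j=1\}$. Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$.

We use the reverse hypercontractive inequality of Borell (1982) in the following form. If $z^\circ,z'$ are independent with law $\gamma_n$, $0<\omega<1$ and $\gamma_n(C)>0$, then
$$E\log P\big(\sqrt{1-\omega}\,z^\circ+\sqrt\omega\,z'\in C\mid z^\circ\big)\ge\omega^{-1}\log\gamma_n(C).\tag{6.1}$$
This is the comparison of the $L^0$ norm of the smoothed indicator of $C$ with the $L^\omega$ norm of the indicator. We also use the elementary bounds on the Bernoulli divergence
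$$\frac{(q-q')^2}{2\max(q,q')}\le\mathrm{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}.\tag{6.2}$$

Theorem 2.1 rests on the following coupling.

**Lemma 6.1.** *Let $p\ge2$, $0<\pi_1\le1/2$ and $0<\omega\le1/2$. Write $\Pi=\mathrm{Ber}(\pi_1)^{\otimes p}$, and let $\mathcal G\subset\{0,1\}^p\times\mathbb R^n$ have $(\Pi\otimes\gamma_n)(\mathcal G)=e^{-d}>0$. Let $\theta\sim\Pi$, $A\sim\mathrm{Ber}(\omega)^{\otimes p}$ and $z^\circ\sim\gamma_n$ be independent. One can construct $W=(\xi,e,z')$, with $\xi\in\{0,1\}^p$, $e\in\{-1,0,1\}^p$ and $z'\in\mathbb R^n$, such that $\xi_j\le A_j$ and*
$$\tilde\theta_j=(1-A_j)\theta_j+\xi_j+e_j,\qquad \tilde z=\sqrt{1-\omega}\,z^\circ+\sqrt\omega\,z'$$
*satisfy $(\tilde\theta,\tilde z)\in\mathcal G$ almost surely. Moreover,*
$$E\|e\|_1\le\frac{4d}{\omega},\qquad I(W;\theta,z^\circ\mid A)\le1+\frac{10\,d\log(2p)}{\omega}.$$

**Proof of Lemma 6.1:** Let $C_\theta=\{z:(\theta,z)\in\mathcal G\}$ and $Q(\theta)=e^d\,\Pi(\theta)\gamma_n(C_\theta)$. The nonnegative numbers
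$$d_1=\mathrm{KL}(Q\|\Pi),\qquad d_2=-E_Q\log\gamma_n(C_\theta)$$
have sum $d$.

We build $\tilde\theta\sim Q$ one coordinate at a time, using fresh randomness at each step. Given $\tilde\theta_{<j}$, let $q_j$ be the conditional $Q$-probability that coordinate $j$ equals one. Let $\bar q_j$ be the point of $[(1-\omega)\pi_1,(1+\omega)\pi_1]$ nearest to $q_j$. If $A_j=0$, set $\xi_j=0$. If $A_j=1$, draw
$$\xi_j\sim\mathrm{Ber}\big(\pi_1+(\bar q_j-\pi_1)/\omega\big),$$
whose parameter lies in $[0,2\pi_1]$. Given the past, $(1-A_j)\theta_j+\xi_j$ is then $\mathrm{Ber}(\bar q_j)$. Couple it maximally with $\tilde\theta_j\sim\mathrm{Ber}(q_j)$, and let $e_j$ be the difference. Thus $\tilde\theta\sim Q$, $E|e_j|=E|q_j-\bar q_j|$, and $\sum_jE\,\mathrm{kl}(q_j,\pi_1)=d_1$.

Finally, draw $z'$ from $\gamma_n$ conditioned on $\tilde z\in C_{\tilde\theta}$. This gives $(\tilde\theta,\tilde z)\in\mathcal G$.

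If $q_j\ne\bar q_j$, then $|q_j-\pi_1|>\omega\pi_1$, so $\max(q_j,\pi_1)\le2|q_j-\pi_1|/\omega$. By (6.2), $|q_j-\bar q_j|\le4\,\mathrm{kl}(q_j,\pi_1)/\omega$. Hence $E\|e\|_1\le4d_1/\omega$.

For the information bound, let $\Lambda_A$ be the product law under which $\xi_j\sim\mathrm{Ber}(A_j\pi_1)$, $z'\sim\gamma_n$, and $e_j$ takes each of the values $\pm1$ with probability $1/(2p+2)$. Then
$$I(W;\theta,z^\circ\mid A)\le E\,\mathrm{KL}\big(\mathrm{Law}(W\mid\theta,A,z^\circ)\,\|\,\Lambda_A\big).$$
Apply the chain rule in the order $\xi_1,e_1,\dots,\xi_p,e_p,z'$. There are three kinds of term.

- Since $A_j$ is independent of $q_j$, (6.2) bounds the term for $\xi_j$ by
$$E\,\frac{2(\bar q_j-\pi_1)^2}{\omega\pi_1}\le\frac8\omega E\,\mathrm{kl}(\bar q_j,\pi_1)\le\frac8\omega E\,\mathrm{kl}(q_j,\pi_1).$$
- The term for $e_j$ is at most the cross-entropy, which is $\log(1+1/p)+E|e_j|\log(2p)$.
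- The term for $z'$ is the expectation of minus the logarithm of the probability of the conditioning event. Since $z^\circ$ is independent of $\tilde\theta$, (6.1) bounds it by $d_2/\omega$.

The total is at most $1+\{8+4\log(2p)\}d/\omega$, which proves the claim. ∎

**Proof of Theorem 2.1:** Condition on $\mu$ and on the randomization of the procedure, so that $\delta$ is a function of $Y$. Let $\mathcal G$ be the set of $(\theta,z)$ for which $L\le(1-\eta)\mathcal R$, and suppose it has probability $e^{-d}>0$. Apply Lemma 6.1 with
$$\omega=\frac{\eta}{4(1+\tau)^2}.$$

*Step 1: an easier problem with advice.* Define
$$Y^\circ=\sum_j(1-A_j)\theta_j\mu_jx_j+\sqrt{1-\omega}\,z^\circ,\qquad \tilde Y=Y^\circ+\sum_j(\xi_j+e_j)\mu_jx_j+\sqrt\omega\,z'.$$
Then $\tilde Y=\sum_j\tilde\theta_j\mu_jx_j+\tilde z$, and $\hat\delta=\delta(\tilde Y)$ is a function of $(Y^\circ,W)$. Put
$$L_j=(1-A_j)\{\lambda(1-\theta_j)\hat\delta_j+\theta_j(1-\hat\delta_j)\}\in[0,1].$$
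We have $\tilde\theta_j=\theta_j$ when $A_j=e_j=0$, and $(\tilde\theta,\tilde z)\in\mathcal G$. Therefore
$$\sum_jEL_j\le(1-\eta)\mathcal R+4d/\omega.\tag{6.3}$$

*Step 2: the advice helps little.* Let $\mathcal F_j=(A,Y^\circ,\theta_{<j})$ and $I_j=I(\theta_j;W\mid\mathcal F_j)$. By the chain rule,
$$\sum_jI_j=I(\theta;W\mid A,Y^\circ)\le I(\theta,z^\circ;W\mid A)\le1+10\,d\log(2p)/\omega .$$
Let $E'$ denote expectation when $(\theta_j,\mathcal F_j)$ keeps its law, but $W$ is drawn from its conditional law given $\mathcal F_j$, independently of $\theta_j$. The divergence of the true law of $(\theta_j,\mathcal F_j,W)$ from this one is $I_j$.

Under the new law, $\hat\delta_j$ is a randomized test based on $\mathcal F_j$. Revealing all of $\theta_{-j}$ can only lower the Bayes risk. On $\{A_j=0\}$, it leaves a test between two unit-variance normal laws whose means differ by $|\mu_j|/\sqrt{1-\omega}\le(1+\omega)\tau$. Since $\psi$ is decreasing,
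$$E'L_j\ge(1-\omega)\,\psi((1+\omega)\tau).$$
For $t>0$, the Donsker–Varadhan inequality and the bound $e^{-tx}\le1-(t-t^2/2)x$ on $[0,1]$ give
$$-t\,EL_j\le I_j+\log E'e^{-tL_j}\le I_j-(t-t^2/2)E'L_j .$$
Taking $t=\eta/2$ and summing over $j$, we obtain
$$\sum_jEL_j\ge\Big(1-\frac\eta4\Big)(1-\omega)\,p\,\psi((1+\omega)\tau)-\frac2\eta\Big(1+\frac{10\,d\log(2p)}\omega\Big).\tag{6.4}$$

*Step 3: the easier problem has nearly the same risk.* At the minimizer $t$ in the definition of $\psi(y)$, we have $\lambda\pi_0\phi(t)=\pi_1\phi(t-y)=-\psi'(y)$. The Mills ratio $m=\bar\Phi/\phi$ is decreasing, and $m(x)\ge1/(1+x)$ for $x\ge0$. Hence
$$\frac{\psi(y)}{|\psi'(y)|}=m(t)+m(y-t)\ge m(y/2)\ge\frac1{1+y/2}.$$
It follows that $\psi((1+\omega)\tau)\ge e^{-\omega\tau(1+\tau)}\psi(\tau)$, and so
$$(1-\omega)\,p\,\psi((1+\omega)\tau)\ge\{1-\omega(1+\tau)^2\}\mathcal R=(1-\eta/4)\mathcal R.$$
Combining this with (6.3) and (6.4) gives
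$$\frac{\eta\mathcal R}2\le\frac2\eta+\frac{24\,d\log(2p)}{\eta\omega}.$$
Thus $d\ge\eta^3\mathcal R/\{192(1+\tau)^2\log(2p)\}-\log2$. This bound does not depend on the variables we conditioned on. ∎

**Proof of Theorem 2.2:** Fix $u\in(0,1)$, let $v=u/(1-u)$, and define $t_u$ by $\bar\Phi(t_u)=v\pi_1$. Mills' ratio gives
$$t_u=a\ell-\frac{\log v+\frac12\log(4\pi\vartheta\log p)+o(1)}{a\ell}.$$
Hence $(\tau-t_u)/t_u\to\kappa$ and $s\,\Phi(t_u-\tau)\sim g(u)m_p$.

Choose $\lambda$ so that $t_u$ is the minimizer in $\psi(\tau)$, that is, $\lambda\pi_0\phi(t_u)=\pi_1\phi(t_u-\tau)$. Mills' ratio then gives
$$\lambda vs\sim\kappa\,g(u)m_p,\qquad \mathcal R\sim(1+\kappa)g(u)m_p .$$
In particular $\lambda\to0$. Since $r<r_1$, the risk $\mathcal R$ exceeds a positive power of $p$.

(a) If $\mathrm{FDP}\le u$, then $V\le v|S|$. By Chernoff's bound, $|S|\le\{1+\eta/(2\kappa)\}s$ outside an event of probability $e^{-c's}$, for some $c'>0$. Off that event, the event in (a) implies
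$$L\le(1+o(1))\Big(\kappa+1-\frac\eta2\Big)g(u)m_p=(1+o(1))\Big(1-\frac{\eta}{2(1+\kappa)}\Big)\mathcal R.$$
Theorem 2.1 now gives (a).

(b) Pass to a subsequence along which $EM/m_p$ tends to its lower limit and $(\mathrm{FDP},M/m_p)$ converges in law, on the compact space $[0,1]\times[0,\infty]$, to some $(U,H)$. Then $EU\le\alpha$. By (a), each open set $\{U<u,\ H<(1-\eta)g(u)\}$ has probability zero. Taking the union over rational $u$ and $\eta$ shows that $H\ge g(U)$ almost surely, where $g(0)=\infty$.

The second derivative $g''(u)$ has the sign of $\kappa+1-2u$. If $\kappa<1$, the ratio $g(u)/(1-u)$ is smallest at $u=\kappa$. So $g_*$ is convex, decreasing and at most $g$. Fatou's lemma and Jensen's inequality give
$$\liminf EM/m_p\ge EH\ge Eg_*(U)\ge g_*(\alpha).\qquad∎$$

The next two proofs use three preliminary facts. First, on $\{D>Ks,\ |S|\le2s\}$ we have $\mathrm{FDP}\ge1-2/K$. So for a procedure of level $\alpha$ there are constants $K$ and $c_0>0$ such that, for all large $p$,
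$$P(D\le Ks)\ge c_0.\tag{6.5}$$
This is the only property of the procedure that we use.

Second, assume equal effects and put $G_j=x_j^Tz/\ell$. Computing likelihood ratios gives
$$P(\theta_j=1,\delta_j=0)=\frac{\pi_1}{\pi_0}E\big[p^{2\sqrt r\,G_j-r};\ \theta_j=0,\delta_j=0\big].\tag{6.6}$$
Similarly, for any event $\mathcal E$ determined by $Y$, $\delta$ and $(\theta_i)_{i\ne j,k}$,
$$P(\theta_j=1,\theta_k=0,\mathcal E)=E\big[p^{2\sqrt r(G_j-G_k)-2r(1-x_j^Tx_k)};\ \theta_j=0,\theta_k=1,\mathcal E\big].\tag{6.7}$$

The third fact is the following lemma.

**Lemma 6.2.** *Assume equal effects. Fix $\rho\in[0,1]$ and $\gamma\in(0,1]$, and put $\sigma=\sqrt{1-\rho}$. Let $B$ be a set of $p^{\gamma+o(1)}$ indices such that $x_j^Tx_k\le\rho+o(1)$, uniformly over distinct $j,k\in B$.*

*(i) We have $\max_BG_j\ge\sigma\sqrt\gamma-o_P(1)$. If the inner products equal $\rho+o(1)$, then $\max_BG_j=\sigma\sqrt\gamma+o_P(1)$. The same statements hold for $-G_j$.*

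*(ii) Let $\gamma=1$, assume (6.5), and fix $\eta>0$. With probability at least $c_0-o(1)$, at least $s$ indices $j\in B$ satisfy $\theta_j=\delta_j=0$ and $G_j\ge\sigma a-\eta$. Consequently,*
$$EM\ge s\,p^{-(r+\vartheta-2a\sigma\sqrt r)-o(1)}.\tag{6.8}$$

**Proof of Lemma 6.2:** We use two standard results (Boucheron et al., 2013). The Sudakov–Fernique inequality says that a centered Gaussian vector with larger increment variances has a larger expected maximum. The maximum of Gaussian variables with unit variances has variance at most one.

Here the increments of $x_j^Tz$ have variance at least $2\sigma^2-o(1)$, and equal to $2\sigma^2+o(1)$ in the second case. Comparison with independent variables gives (i).

For (ii), choose $\gamma'\in(0,\vartheta)$ with $\sigma\sqrt{\gamma'}>\sigma a-\eta$. Given $\theta$, split the nulls in $B$ into groups of size $\lceil p^{\gamma'}\rceil$. With probability tending to one there are $p^{1-\gamma'-o(1)}\gg s$ groups. By (i), each group fails to contain an index with $G_j\ge\sigma a-\eta$ with probability $o(1)$, uniformly. By Markov's inequality, at least half of the groups contain such an index, with probability tending to one.

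On $\{D\le Ks\}$, at most $Ks$ of these indices are rejected, which proves the first claim. Summing (6.6) over $j$ and letting $\eta\downarrow0$ gives (6.8). ∎

**Proof of Theorem 2.3:** First assume equal effects. Put $y=(\sqrt{2r+3\vartheta}-a)/2$, which lies in $(0,\sqrt r)$, and define $\rho$ by $y^2=(1-\rho)r$. Then
$$2y^2=r+\vartheta-2ay=\nu_2 .$$
Join $j$ and $k$ by an edge if $x_j^Tx_k>\rho$. Let $N=\lceil\log p\rceil$, and remove $N$ maximal matchings from this graph, one after another. By passing to subsequences we may treat two cases separately.

*Case 1: some matching has fewer than $p/4$ edges.* It leaves more than $p/2$ vertices unmatched. By maximality, every edge among these vertices belongs to an earlier matching. They therefore span a graph of maximum degree less than $N$, which has an independent set of size at least $p/(2N)$. Applying (6.8) to this set gives the theorem.

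*Case 2: every matching has at least $p/4$ edges.* Their union is a graph with maximum degree at most $N$ and at least $Np/4$ edges. We work in this graph. The number of ordered edges $(j,k)$ with $\theta_k=1$ has mean at least $Ns/2$ and variance at most $N^2s$.

Fix $\eta>0$. Discard such an edge if $j$ is a signal, if $j$ has a second signal neighbor, or if $\max(|G_j|,|G_k|)>\eta$. The expected number discarded is at most $Ns(N\pi_1+2p^{-\eta^2})=o(s)$. So with probability tending to one, at least $Ns/4$ edges remain, and their first endpoints are distinct. On $\{D\le Ks\}$, at least $Ns/5$ of them have $\delta_j=0$ when $p$ is large.

Every vertex has at most $N$ neighbors, so (6.7) gives
$$EM\ge\frac1N\sum_{(j,k)}P(\theta_j=1,\theta_k=0,\delta_j=0)\ge\frac{c_0-o(1)}5\,s\,p^{-2y^2-4\eta\sqrt r}.$$
Letting $\eta\downarrow0$ completes this case.

Now let $h_1$ be general and condition on $\mu$. Append to the matrix with columns $\mu_jx_j$ the diagonal matrix with entries $(\tau^2-\mu_j^2)^{1/2}$. This gives an equal-effects model, in which our procedure simply ignores the new rows. With probability at least $c_0/2$ over $\mu$, (6.5) holds conditionally with constant $c_0/2$. The bound just proved applies to all design sequences, hence uniformly in $\mu$. ∎

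**Proof of Theorem 2.4:** Let $B$ index the given columns. Put $\sigma=\sqrt{1-\rho}$ and $y=\sigma\sqrt r$. Formula (2.2) can be written as
$$\nu(\rho)=\begin{cases}(y-a)_+^2,&y\le1+b,\\ \min\{r+\vartheta-2ay,\ 2y(y-a-b)\},&y>1+b.\end{cases}\tag{6.9}$$
The first term of the minimum is supplied by (6.8).

Suppose that $y>a$, and choose $\gamma\in(\vartheta,1)$ with
$$\sqrt\gamma+\sqrt{\gamma-\vartheta}<y.\tag{6.10}$$
Fix $B'\subset B$ of size $\lfloor p^\gamma\rfloor$. For $j\in B\setminus B'$ and $k\in B'$, define
$$\hat z=Y-\tau x_j-\tau\sum_{i\ne j,k}\theta_ix_i .$$
Let $\mathcal E_{jk}$ be the event that $\delta_j=0$ and $x_k^T\hat z>x_i^T\hat z$ for all $i\in B'\setminus\{k\}$ with $\theta_i=0$.

On $\{\theta_j=1,\theta_k=0\}$ we have $\hat z=z$. There, $\mathcal E_{jk}$ makes $k$ the unique maximizer of $G$ among the nulls of $B'$. For fixed $j$, the events $\{\theta_j=1,\theta_k=0\}\cap\mathcal E_{jk}$ are therefore disjoint, and
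$$EM\ge\sum_{j\in B\setminus B'}\sum_{k\in B'}P(\theta_j=1,\theta_k=0,\mathcal E_{jk}).\tag{6.11}$$

On $\{\theta_j=0,\theta_k=1\}$ we have $\hat z=z+\tau(x_k-x_j)$. So, uniformly over $i\in B'\setminus\{k\}$,
$$x_k^T\hat z/\ell=G_k+\sigma y+o(1),\qquad x_i^T\hat z/\ell=G_i+o(1).$$
Apply Lemma 6.2(i) conditionally on $\theta$. The signal $k\in B'$ with the smallest $G_k$ has $G_k=-\sigma\sqrt{\gamma-\vartheta}+o_P(1)$. The maximum of $G_i$ over the nulls of $B'$ is $\sigma\sqrt\gamma+o_P(1)$. By (6.10), with probability tending to one, $\mathcal E_{jk}$ holds for this $k$ and every $j\in B\setminus B'$ with $\theta_j=\delta_j=0$.

Now apply (6.7) to each term of (6.11), and Lemma 6.2(ii) to $B\setminus B'$. This yields
$$EM\ge s\,p^{-2y(y-a-\sqrt{\gamma-\vartheta})-o(1)}.$$
If $y\ge1+b$, let $\gamma\uparrow1$ to obtain the exponent $2y(y-a-b)$. If $a<y<1+b$, let $\gamma$ increase to the value giving equality in (6.10). There $\sqrt{\gamma-\vartheta}=(y^2-\vartheta)/(2y)$, and the exponent becomes $(y-a)^2$.

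Finally, suppose that $y\le a$. Append the rows $\sqrt{r'/r}\,I_p$ to $X$ and renormalize the columns. This replaces $r$ by $r+r'$ and $y^2$ by $y^2+r'$, and our procedure can ignore the new rows. Letting $y^2+r'\downarrow\vartheta$ in the previous case gives the exponent $0$. ∎

**Proof of Theorem 3.1:** Put $Z_j=w_j^T(z_2,\dots,z_n)^T$ and $\Delta_j=\tau\sum_{k\ne j}\theta_kw_j^Tw_k$. Then
$$T_j=y\ell\,\theta_j+Z_j+\sqrt{1-\rho}\,\Delta_j .$$
By (3.1), the mean, the standard deviation and the largest summand of $\Delta_j$ are all $O(\tau\sqrt{s\log p/n})$. Since $\varphi>1-\vartheta$, this is $O(p^{-3c})$ for some $c>0$. Bernstein's inequality gives $\max_j|\Delta_j|\le p^{-c}$ outside an event of probability $\exp(-p^c)$. That event is negligible in all the bounds below.

(a) Let $u=\min(\alpha,\kappa)$, and reject when $T_j>t_u$, with $t_u$ and $v$ as in the proof of Theorem 2.2. A shift of size $p^{-c}$ changes the relevant normal tails by a factor $1+o(1)$. Hence $EV\sim vs$ and $EM\sim g(u)m_p=o(s)$.

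The number of true discoveries is thus $(1+o_P(1))s$. By concavity, for every $\eta\in(0,1)$,
$$\mathrm{FDR}\le E\frac{V}{V+(1-\eta)s}+o(1)\le\frac v{v+1-\eta}+o(1).$$
So the rule has level $u$. This settles the case $\alpha\le\kappa$.

If $\alpha>\kappa$, use this rule with probability $(1-\alpha)/(1-\kappa)$, and otherwise reject everything. The resulting procedure has level $\alpha$ and $EM\sim g_*(\alpha)m_p$.

(b) If $y\le a$, reject nothing. If $y>a$, fix $\eta\in(0,y-a)$. The list $\mathcal L$ has
$$EV\le p^{1-(a+\eta)^2+o(1)}=o(s),\qquad EM\le s\,p^{-(y-a-\eta)^2+o(1)}=o(s).$$
Its FDP therefore tends to zero in probability. We use this rule when $y\le1+b$ or $\rho=0$.

In the remaining case we use the count-check method. Take $\eta<\sqrt{\rho r}$ small enough that $y-b-\eta>a+\eta$, so that $\mathcal C\subset\mathcal L$. Since $s=p^{b^2}$,
$$P(S\not\subset\mathcal C)\le s\,p^{-(b+\eta)^2+o(1)}\to0.$$
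Also $P(z_1>\eta\ell)\to0$. Hence the inequality in Step 3 holds with probability tending to one, and $\mathrm{FDR}\to0$.

Suppose that a signal $j$ is missed. Then $Z_j\le-(y-a-\eta-o(1))\ell$, the inequality in Step 3 holds, and $j\notin\mathcal C$. There are two possibilities.

- If $\mathcal C\subset S$, then $|\mathcal C|\le|S|-1$, which forces $z_1\le-(\sqrt{\rho r}-\eta)\ell$.
- Otherwise some null $k$ has $Z_k\ge(y-b-\eta-o(1))\ell$.

The variable $z_1$ is independent of $Z_j$. The pair $(Z_j,Z_k)$ has correlation $o(1)$, so for fixed $y_1,y_2>0$,
$$P(Z_j\le-y_1\ell,\ Z_k\ge y_2\ell)\le P\{y_2Z_k-y_1Z_j\ge(y_1^2+y_2^2)\ell\}\le p^{-y_1^2-y_2^2+o(1)}.$$
A union bound over $k$ gives
$$EM\le s\,p^{-(y-a-\eta)^2+o(1)}\Big\{p^{-(\sqrt{\rho r}-\eta)^2}+p^{1-(y-b-\eta)^2}\Big\}.$$
In all cases, letting $\eta=\eta_p\to0$ slowly enough keeps $\mathrm{FDR}\to0$ and gives the exponent $\nu(\rho)$. ∎

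**Proof of Theorem 3.2:** (a) Take a factor design and fix $\eta>0$. The unit ball of the factor space can be split into $p^{o(1)}$ cells of diameter at most $\eta$. One cell contains $p^{1-o(1)}$ of the $f_j$. Among these indices, greedy selection gives $p^{1-o(1)}$ whose residuals $\tilde x_j$ have pairwise inner products at most $\eta$ in absolute value. The corresponding columns have pairwise inner products within $3\eta$ of a common number $\rho_p\in[0,1]$.

Let $\eta\to0$ slowly, and pass to a subsequence along which $\rho_p$ converges. Theorems 2.4 and 3.1(b) then show that the optimal exponent is $\max_\rho\nu(\rho)$.

We maximize (6.9) over $y\in[0,\sqrt r]$. If $r\le r_2$, the maximum is $\nu_0$, attained at $\rho=0$. If $r>r_2$, the first branch increases up to $y=1+b$, where it meets the second. In the second branch, the first term of the minimum decreases and the second increases. They cross where $2y^2-2by=r+\vartheta$, that is, at
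$$y_*=\tfrac12\big(b+\sqrt{2r+1+\vartheta}\big).$$
The function $2y^2-2by-r-\vartheta$ equals $r_2-r<0$ at $y=1+b$. It equals $(\sqrt r-b)^2-1>0$ at $y=\sqrt r$. So $1+b<y_*<\sqrt r$, and the maximum is
$$r+\vartheta-2ay_*=\nu_1>r+\vartheta-2a\sqrt r=\nu_0 .$$

(b) The bounds on the exponent follow from part (a) and Theorems 2.2 and 2.3. It remains to bound the gap. For $r\ge r_2$,
$$\nu_2-\nu_1=a(a+b)+a\big(\sqrt{2r+1+\vartheta}-\sqrt{2r+3\vartheta}\big).$$
If $\vartheta\ge1/2$, the first term is at most $(1+\sqrt2)/2$ and the second is nonpositive. If $\vartheta<1/2$, the first term is at most $1$ and the second is at most $a/(2\sqrt{2r})<1/4$. In both cases $\nu_2-\nu_1<5/4$.

For $r<r_2$, the difference $\nu_2-\nu_1=\vartheta+a(2\sqrt r-\sqrt{2r+3\vartheta})$ increases with $r$. It is therefore at most its value at $r_2$. ∎
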